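# Recovering the Blocks of a Time-Invariant Blockwise Mixed Membership Model: Three-Visit Identifiability and the Minimax Sample Size for Symptom Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The blockwise mixed membership model (BM³) of Kang and Gu sorts symptoms into groups and visits into periods. Its known identifiability conditions require blocks that grow with the number $K$ of extreme profiles. We show that, when response distributions do not change over time, the blocks can be identified without any such condition. Suppose memberships are Dirichlet, every symptom is informative, and every group has at least two periods. Then three visits and marginals of order $\min(K,4)$ identify the blocks for every $K$, and neither number can be lowered. For an arbitrary membership density, four periods suffice and three do not.

We then find how many subjects are needed to recover the groups in the Dirichlet model. Consider $T$ visits, periods of length comparable to $L$, and a small signal $\epsilon$ with $\kappa=TL\epsilon^4\le1$. Assume a fixed number of symptoms, a concentration bounded above and below, and bounded standardized profile means. For each fixed $K$, the minimax sample size has order
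$$\big\{\kappa^2+\kappa\min(1,T\epsilon^2)^{K-2}\big\}^{-1},$$
and it has order $\kappa^{-2}$ when $K$ is unrestricted. The lower bound places the profiles at the vertices of a regular polygon.

## 1 Introduction

### 1.1 Background

Kang and Gu (2024) introduced the BM³ to study heterogeneity in Parkinson's disease. Each subject has a vector of membership proportions over $K$ extreme profiles. The symptom-by-visit table is divided into blocks, and each block draws one profile from these proportions. The blocks are a main scientific output, since their rows are read as syndromes and their columns as periods of the disease.

Their Theorem 1 identifies the model when every block splits into three parts whose conditional probability tables have rank $K$. Their Theorem 2 gives a generic version, which allows $K\le27$ in an example with six ternary symptoms and six visits. Their Theorem 3 gives posterior consistency without a rate. We ask how far these guarantees can be improved when the target is the block structure. We work with time-invariant response distributions, as in their basic model and their sampler.

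### 1.2 Challenges in Recovering the Block Structure

There are three difficulties. First, the existing arguments recover the blocks together with the profiles. Kang and Gu (2024) and, for cross-sectional data, Gu et al. (2023) use three-way rank conditions in the tradition of Kruskal (1977) and Allman et al. (2009). Do et al. (2025) and Nguyen and Ho (2026) remove rank conditions for exchangeable admixtures. The latter show that $2K$ observations per subject are necessary and sufficient when the concentration is unknown. Any method that recovers the profiles must restrict $K$ in terms of the size of the table.

Second, two symptoms in one group may be uncorrelated, while symptoms in different groups may be correlated through the membership vector. Pairwise association therefore cannot decide the grouping. We show that third moments, which underlie spectral methods for Dirichlet models (Anandkumar et al., 2014), cannot decide it either.

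Third, identifiability does not give a sample size. In a fixed model with a vanishing signal, the first distinguishing moment order governs the sample size under suitable stability conditions; see Balanov et al. (2026). Here the number of visits may grow as the signal weakens. High-order moments then become so numerous that they can carry more information than the first distinguishing ones.

### 1.3 Our Contributions

For Dirichlet models with informative symptoms and at least two periods per group, Theorem 1 identifies the blocks from three visits, whatever the number of profiles. Proposition 1 shows that the numbers of periods, visits and jointly observed cells in this theorem are all optimal. Theorem 2 gives the sharp number of periods when the membership density is arbitrary.

Our main result, Theorem 3, gives matching upper and lower bounds on the number of subjects needed to recover the groups from weak signals. It holds over the regularity class of Definition 2, for a fixed number of symptoms. Its exponent $K-2$ comes from an extremal problem solved in Theorem 4. The within-subject covariance of two symptoms can be orthogonal to every polynomial of degree below $K-2$ in their within-subject means, but not to every polynomial of degree $K-2$. The regular $K$-gon attains this limit.

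Section 2 sets up the model, Section 3 treats identifiability, and Section 4 gives the minimax rate. Section 5 lists what remains open. All proofs are in the Supplementary Material.

## 2 Blockwise Mixed Membership Model

### 2.1 Notation and Setup

Write $[M]=\{1,\dots,M\}$. A subject has a categorical response $y_{j,t}$ in each cell $(j,t)\in[p]\times[T]$. The $p$ symptoms are partitioned into *groups*. Each group has its own partition of the $T$ visits into intervals, called *periods*. A *block* is the product of a group and one of its periods.

Subjects are independent, and each is generated as follows.

1. Draw $\pi\sim\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_K)$, where all $\alpha_k>0$.
2. Given $\pi$, draw an independent label from $\pi$ for each block.
3. Given the labels, draw the responses independently, with $y_{j,t}\sim\lambda_{j,k}$ if the block of $(j,t)$ has label $k$.

Throughout, $\lambda_{j,k}$ does not depend on $t$. Put $a=\sum_k\alpha_k$, $w=\alpha/a$ and $\rho=1/(a+1)$. For a function $\phi$ on the profiles, $\pi(\phi)$ and $w(\phi)$ denote its averages under $\pi$ and $w$.

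A *score* for symptom $j$ is a fixed function $x_{j,t}=f_j(y_{j,t})$ with values in $[-1,1]$. Let $u_j(k)$ be its mean under profile $k$, and let $\sigma_j^2=\mathrm{Var}_w(u_j)$. Symptom $j$ is *informative* if $\lambda_{j,1},\dots,\lambda_{j,K}$ are not all equal. Equivalently, some score has $\sigma_j>0$.

### 2.2 Key Moment Structure

Let $(a)_m=a(a+1)\cdots(a+m-1)$. The urn scheme of Blackwell and MacQueen (1973) gives
$$
E\prod_{i=1}^m\pi(\phi_i)=\frac1{(a)_m}\sum_{\mathcal P}\prod_{S\in\mathcal P}a\,(|S|-1)!\;w\Big(\prod_{i\in S}\phi_i\Big),\tag{1}
$$
where $\mathcal P$ runs over the partitions of $[m]$; see also Do et al. (2025, Lemma 1). The formula also holds for bounded $\phi_i$ when $w$ is any probability measure and $\pi$ is a Dirichlet process with parameter $aw$. We use this extension as a tool in the proofs.

When discussing two symptoms, we write $X_t,Y_t$ for their scores, $u,v$ for their profile means, and $\sigma_u^2,\sigma_v^2$ for the variances under $w$. Define
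$$
c_\pi=\pi(uv)-\pi(u)\pi(v)=\sum_{k<k'}\pi_k\pi_{k'}\Delta_{kk'},\qquad \Delta_{kk'}=\{u(k)-u(k')\}\{v(k)-v(k')\}.
$$
Given $\pi$, the covariance of $X_t$ and $Y_{t'}$ is $c_\pi$ if their cells share a block, and zero otherwise.

Our extremal examples are the *polygon profiles*. Here $w$ is uniform, and the points $(u(k),v(k))$ are the vertices of a regular $K$-gon with centre $0$ and radius $\sqrt2\,\epsilon$. For $K=2$ we take the points $\pm(\epsilon,\epsilon)$. Then $u$ and $v$ have mean zero and variance $\epsilon^2$. Their joint moments of degree below $K$ equal those of the uniform law on the circle, because the $n$th powers of the $K$th roots of unity sum to zero for $0<|n|<K$. The responses take values $\pm1$ and are specified by these means.

## 3 Model Identifiability

**Definition 1 (Block Identifiability).** Marginals of order $m$ *identify the blocks* in a class of models if any two members that agree on every set of at most $m$ cells have the same groups and periods. The two members may differ in their numbers of groups, periods and profiles.

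**Theorem 1 (Three Visits Suffice).** *Let $T\ge3$ and $K\ge2$. Consider the models with at most $K$ profiles in which every symptom is informative and every group has at least two periods. Marginals of order $K_*=\min(K,4)$ identify the blocks in this class. They also identify $a$ if some period contains two visits.*

In particular, four-way marginals identify the blocks with no bound on $K$ and no exceptional set of parameters. In the time-invariant version of Kang and Gu's example, the restriction $K\le27$ is unnecessary for the blocks. A block may even be a single cell. The theorem makes no claim about the individual $\lambda_{j,k}$.

**Proposition 1 (Sharpness).** *In each case below there are two models for two informative binary symptoms. They have the same periods, and the symptoms share a group in only one of them.*

*(a) For one period and any $T$, the models have at most four profiles and the same law.*

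*(b) For two periods and $T=2$, the models have four profiles and the same law.*

*(c) For any $K\ge2$, any $T$ and any periods, the models have at most $K$ profiles and the same marginals of order $K_*-1$.*

Kang and Gu observe that the membership law need not be Dirichlet. Dropping that assumption raises the required number of periods from two to four.

**Theorem 2 (Arbitrary Membership Density).** *Let $\pi$ have an arbitrary unknown density on a simplex of any dimension, and let all symptoms be informative. Among models with at least four periods per group, marginals of order four identify the blocks. For three periods of any lengths, there are two models with four profiles and positive densities that have the same law and different groups.*

## 4 Minimax Sample Size

We return to Dirichlet memberships and fix a score for each symptom.

**Definition 2 (Sample Size).** Let $A\ge2$ and $K\in\{2,3,\dots,\infty\}$, and let $L$ be a positive integer. The class $\mathcal M_K$ consists of the models with finitely many profiles, at most $K$, and scores in $[-1,1]$, such that:

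1. $1/A\le a\le A$;
2. $\sigma_j\ge\epsilon$ and $\max_k|u_j(k)-w(u_j)|\le A\sigma_j$ for every $j$;
3. every group has at least two periods, and all periods have lengths in $[L,AL]$.

Let $n^*$ be the least number of subjects from which some estimator recovers the groups exactly, with probability at least $1-\delta$, throughout $\mathcal M_K$.

The cut-points are unknown and may differ between groups. No rank condition is imposed, and individual profiles may coincide. Put
$$
\kappa=TL\epsilon^4,\qquad \tau=\min(1,T\epsilon^2),\qquad 
J_K=\begin{cases}\kappa^2+\kappa\tau^{K-2},&K<\infty,\\ \kappa^2,&K=\infty.\end{cases}
$$

**Theorem 3 (Minimax Rate).** *Let $p\ge2$, $T\ge\max(3,2L)$, $0<\epsilon\le1/8$, $\kappa\le1$ and $0<\delta\le1/8$. Then*
$$
c\,\frac{\log(1/\delta)}{J_K}\;\le\; n^*\;\le\; C\,\frac{\log(p/\delta)}{J_K},
$$
*where $c>0$ depends only on $p$, and $C<\infty$ only on $A$ and $K$. The lower bound holds for binary responses, even if the cut-points, $\alpha$ and all $\lambda_{j,k}$ are known.*

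For fixed $p,\delta$ and $T\epsilon^2\le1$, the rates are as follows.

| Profiles | Order of $1/n^*$ |
|---|---|
| $K=2$ | $TL\epsilon^4$ |
| $K=3$ | $T^2L\epsilon^6$ |
| $K=4$ | $T^3L\epsilon^8$ |
| $5\le K<\infty$ | $T^2L^2\epsilon^8+T^{K-1}L\epsilon^{2K}$ |
| unrestricted | $T^2L^2\epsilon^8$ |

With bounded follow-up the cost is $\epsilon^{-2K_*}$, so the exponent stops growing at four profiles. With long follow-up every $K$ has its own rate, although fourth moments already give identifiability. Once $T\epsilon^2\ge1$, each fixed $K$ costs $1/\kappa$, and removing the bound on $K$ squares this cost.

The lower bound also applies within the scope of Kang and Gu's theorems. Let $K<\infty$ and $L\ge3(K-1)$, and rotate the polygon so that $u$ and $v$ are both injective. The joint table of $K-1$ visits of one symptom then has rank $K$, since its rows span $1,u,\dots,u^{K-1}$, and likewise for $v$. Both hard models therefore satisfy their three-part rank condition. No posterior or other procedure can reliably tell them apart with fewer than a constant multiple of $1/J_K$ subjects.

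The two terms of $J_K$ correspond to two tests. One estimates $Ec_\pi^2$. The other estimates
$$\gamma_{i,j}=E\big[c_\pi\,\pi(u)^i\pi(v)^j\big].$$
The next theorem shows that both tests work, and determines the degree that the second must reach.

**Theorem 4 (Extremality of the Regular Polygon).** *Let $a>0$, and let $u,v$ be nonconstant functions on $K<\infty$ profiles.*

*(a) $Ec_\pi^2\ge a^2\sigma_u^2\sigma_v^2/(a)_4$.*

*(b) $\gamma_{i,j}\ne0$ for some $i+j\le K-2$.*

*(c) For the polygon profiles, $\gamma_{i,j}=0$ whenever $i+j<K-2$. If instead $\pi$ is a Dirichlet process whose base law is uniform on a circle centred at the origin, with coordinates $u,v$, then $E[c_\pi\mid\pi(u),\pi(v)]=0$.*

The proof uses the classical transform of Dirichlet means (Cifarelli and Regazzini, 1990). Letac and Piccioni (2014) computed the law of the random mean when the base law is uniform on a circle. Part (c) concerns the random covariance given that mean.

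## 5 Discussion

Repeated measurement with fixed response distributions identifies the blocks even when the profiles cannot be recovered. Under the conditions of Theorem 3, the number of profiles affects only the sample size, and the regular polygon is least favourable up to constants.

Several questions remain. First, our bounds match for fixed $p$. Many symptoms together reveal more about $\pi$, so the rate may change when $p$ grows. Second, Theorem 3 concerns the groups and gives no rate for locating the cut-points. Third, we do not cover time-varying response distributions, unequal follow-up, or latent subpopulations with different cut-points.

## Supplementary Material

### S.1 Proof of Theorem 1

Label three visits $1,2,3$, not necessarily in time order. They have *pattern I* if, for both symptoms, visits 1 and 2 lie in one period and visit 3 in another. They have *pattern II* if, for both symptoms, they lie in three different periods.

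**Lemma 1.** *Fix a pattern. Take one model in which two symptoms share a group and one in which they do not. Suppose both have at most $K$ profiles and $\sigma_u,\sigma_v>0$. Then some product of at most $K_*$ distinct variables among $X_1,X_2,X_3,Y_1,Y_2,Y_3$ has different expectations in the two models. For $K=\infty$ this holds for arbitrary base laws.*

*Proof.* Suppose all these expectations agree. The means agree, so we may centre the scores. Primes denote the model with separate groups.

In that model the symptoms are independent given $\pi$, and $E[Y_t\mid\pi]$ does not depend on $t$. Hence
$$E[X_1(Y_1-Y_3)]=0,\qquad E[X_1X_2(Y_1-Y_3)]=0.\tag{2}$$
In the shared model, (1) shows that the first expectation is $(1-\rho)w(uv)$. So $w(uv)=0$, and then $\rho'w'(u'v')=E[X_1Y_1]=0$. On two profiles, nonzero centred functions are proportional and cannot be orthogonal. This settles $K=2$.

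Let $K\ge3$. In the shared model, the second expectation in (2) is $(1-\rho)w(u^2v)$ in pattern I and $\rho a\,w(u^2v)/(a+2)$ in pattern II. Thus $w(u^2v)=0$, and by symmetry $w(uv^2)=0$. On three profiles, $1,u,v$ form an orthogonal basis of $L^2(w)$, and $uv$ is orthogonal to all three. So $uv=0$. This is impossible, since each of $u,v$ is nonzero on at least two of the three profiles. This settles $K=3$.

Let $K\ge4$. Put $M=w(u^2v^2)$, $M'=w'(u'^2v'^2)$ and $V'=w'(u'^2)w'(v'^2)>0$. In the separate model, (1) gives
$$
0<E[\pi(u')^2\pi(v')^2]=\frac{6M'+a'V'}{(a'+1)_3}<\frac{(a'+3)(2M'+a'V')}{(a'+1)_3}=E[\pi(u'^2)\pi(v')^2].\tag{3}
$$
In pattern I, the two expectations in (3) are $E[X_1X_3Y_1Y_3]$ and $E[X_1X_2Y_1Y_3]$. In the shared model these equal $E[\pi(uv)^2]$ and $E[\pi(u^2v)\pi(v)]$. Both are $\rho M$, contradicting (3).

In pattern II, the first expectation in (3) is the common value of $E[X_1X_2Y_1Y_2]$ and $E[X_1X_2Y_1Y_3]$. In the shared model these are $\rho M$ and $2\rho M/(a+2)$, which cannot be equal and positive. ∎

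Now take two models in the class of Theorem 1 with the same marginals of order $K_*$. Choose scores with $\sigma_j>0$ in the first model. For $t\ne t'$,
$$
\mathrm{Cov}(x_{j,t},x_{j,t'})=\begin{cases}\sigma_j^2,&t,t'\text{ in the same period},\\ \rho\sigma_j^2,&\text{otherwise}.\end{cases}\tag{4}
$$
Visits $1$ and $T$ lie in different periods in both models. So $\sigma_j>0$ in the second model too, and two visits share a period exactly when their covariance exceeds that of visits $1$ and $T$. This identifies the periods of every symptom. If a period contains two visits, the ratio of the two values in (4) identifies $a$.

Symptoms with different periods lie in different groups in both models. For symptoms with the same periods, pattern I is available if some period contains two visits. Otherwise pattern II is available, because $T\ge3$. By Lemma 1, the models agree on whether the two symptoms share a group. ∎

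### S.2 Proof of Proposition 1

(a) Take separate groups, two profiles, and $u=v=\pm1/2$. The pair of block labels has a positive law on four points. Use these points as the profiles of a one-group model, with that law as $w$.

(b) Let $w$ be uniform on the four profiles $(s_1,s_2)\in\{\pm1\}^2$. In the shared model take $a=1/5$ and $(u,v)=\frac{\sqrt2}3(s_1,s_2)$. In the separate model take $a=2$ and $(u,v)=\frac{\sqrt5}3(s_1,s_2)$. Moments with an odd number of $X$'s or of $Y$'s vanish by symmetry. By (1), both models have
$$E[X_1X_2]=E[Y_1Y_2]=\tfrac5{27},\qquad E[X_1X_2Y_1Y_2]=\tfrac{10}{243}.$$
These moments determine the law of the four signs.

(c) Use the polygon profiles with $K_*$ vertices and the same $a$ in both models. All means vanish. The only second moments that could differ are multiples of $w(uv)$, which is zero if $K_*\ge3$. If $K_*=4$, all third moments vanish by central symmetry. ∎

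### S.3 Proof of Theorem 2

We first note that
$$u,v\text{ nonconstant}\quad\Longrightarrow\quad\Delta_{kk'}\neq0\text{ for some }k,k'.\tag{5}$$
To see this, take two profiles with different values of $u$. If they have the same value of $v$, take a third with another value of $v$. It differs in $u$ from at least one of the first two.

Choose scores with nonconstant profile means in one of the two models. For a single symptom, the covariance across periods is $\mathrm{Var}(\pi(u))>0$. Hence the profile means are nonconstant in the other model as well. The covariance within a period is larger by $E[\pi(u^2)-\pi(u)^2]>0$. So the periods are identified as in S.1.

For two symptoms with the same periods, take visits in four different periods. Then
$$\tfrac14E[(X_1-X_2)(Y_1-Y_2)(X_3-X_4)(Y_3-Y_4)]$$
is zero for separate groups and equals $Ec_\pi^2$ for a shared group. By (5), $c_\pi$ is a nonzero polynomial on the simplex. Since $\pi$ has a density, $Ec_\pi^2>0$. This identifies the groups.

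For three periods, take profiles $(s_1,s_2)\in\{\pm1\}^2$ and binary responses with means $(u,v)=(s_1,s_2)/2$. In the first model the groups are separate and $\pi$ is uniform on the simplex. Its law is that of a one-group model whose membership vector $\tilde\pi$ is the product of the two marginals of $\pi$. This law depends only on the moments of $\tilde\pi$ of degree at most three. It remains to match those moments by a positive density.

Use the coordinates $m_1=\pi(s_1)$, $m_2=\pi(s_2)$ and $m_{12}=\pi(s_1s_2)$, and put $d=m_{12}-m_1m_2$. Suppose $q$ has degree at most three, is nonnegative on the simplex, and satisfies $Eq(\tilde\pi)=0$. Then $q$ vanishes on the surface $\{d=0,\ |m_1|<1,\ |m_2|<1\}$, which lies in the interior of the simplex. Division by $d$ gives $q=dq_1$ with $q_1$ affine. Since $d$ changes sign across the surface, $q_1$ also vanishes there. The surface is not planar, so $q=0$.

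On the polynomials of degree at most three without constant term, consider the convex function
$$F(q)=\log\int e^{q(\pi)}\,d\pi-Eq(\tilde\pi).$$
For $q\ne0$, we have $F(sq)/s\to\max q-Eq(\tilde\pi)$ as $s\to\infty$. This limit is positive, by the previous paragraph applied to $\max q-q$. Hence $F$ attains its minimum. Its gradient vanishes at a minimizer $q$, which says that the density proportional to $e^q$ has the required moments. ∎

### S.4 Proof of Theorem 4

(a) Write $\pi_k=G_k/G$, where the $G_k\sim\mathrm{Gamma}(\alpha_k,1)$ are independent and $G=\sum_kG_k$ is independent of $\pi$. Then $G^2c_\pi=\sum_{k<k'}\Delta_{kk'}G_kG_{k'}$. Expand in the variables $G_k-\alpha_k$. The bilinear terms are orthogonal to each other and to the lower-order terms. With $u,v$ centred, this gives
$$
(a)_4\,Ec_\pi^2\ge\sum_{k<k'}\alpha_k\alpha_{k'}\Delta_{kk'}^2=a^2\{w(u^2v^2)+\sigma_u^2\sigma_v^2+2w(uv)^2\}.
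$$

(b) For $\pi\sim\mathrm{Dirichlet}(\beta)$ and a positive function $e$, we have $E\,\pi(e)^{-\sum_k\beta_k}=\prod_ke(k)^{-\beta_k}$ (Letac and Piccioni, 2014, equation (1)). Weighting the $\mathrm{Dirichlet}(\alpha)$ density by $\pi_k\pi_{k'}$ raises $\alpha_k$ and $\alpha_{k'}$ by one, with normalizing factor $\alpha_k\alpha_{k'}/(a)_2$. Therefore
$$
E\big[c_\pi\,\pi(e)^{-a-2}\big]=\frac a{a+1}\,\Gamma(e)\prod_ke(k)^{-\alpha_k},\tag{6}
$$
where
$$
\Gamma(e)=\sum_{k<k'}\frac{w_kw_{k'}\Delta_{kk'}}{e(k)e(k')}=w(1/e)\,w(uv/e)-w(u/e)\,w(v/e).\tag{7}
$$
Take $e=1-su-tv$ with $s,t$ small. The coefficient of $s^it^j$ on the left of (6) is $(a+2)_{i+j}\gamma_{i,j}/(i!\,j!)$. So the least $i+j$ with $\gamma_{i,j}\ne0$ is the order of vanishing of $\Gamma$ at $s=t=0$. Since $\Gamma(e)\prod_ke(k)$ is a polynomial in $(s,t)$ of degree at most $K-2$, it suffices to show that it is not identically zero.

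Suppose it is. By homogeneity, $\Gamma(e)=0$ for every affine function $e$ of $(u,v)$ that vanishes at no profile. By (5), two of the points $(u(k),v(k))$ span a line of finite nonzero slope $b$. Let $e_0$ be an affine function that vanishes exactly on this line. As $\eta\to0$,
$$
\eta^2\,\Gamma(e_0+\eta)\longrightarrow b\sum_{k<k'\text{ on the line}}w_kw_{k'}\{u(k)-u(k')\}^2\ne0,
$$
a contradiction.

(c) Rescale the radius to one and put $\zeta=u+\mathrm iv$. First evaluate the right side of (7) with $w$ uniform on the circle. Choose $z$ in the unit disc with $s+\mathrm it=2z/(1+|z|^2)$. Then $e=|\zeta-z|^2/(1+|z|^2)$, so the probability density proportional to $1/e$ is the Poisson kernel at $z$. Under this density $E\zeta=z$ and $E\zeta^2=z^2$. Hence
$$2\,\mathrm{Cov}(u,v)=\mathrm{Im}\{E\zeta^2-(E\zeta)^2\}=0.$$
The right side of (7) is $w(1/e)^2$ times this covariance, so it vanishes identically.

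The Taylor coefficients of $\Gamma$ of degree $d$ involve only moments of $w$ of degree at most $d+2$. For the $K$-gon they therefore vanish when $d+2<K$. This proves the first claim.

By (1), each $\gamma_{i,j}$ for the circle equals its value for a polygon with more than $i+j+2$ vertices, which is zero. Polynomials are dense in the continuous functions on the disc, so $E[c_\pi\mid\pi(u),\pi(v)]=0$. ∎

### S.5 Proof of the Lower Bound in Theorem 3

Put $\theta=L\epsilon^2$. Here and in S.6 we use
$$\theta^2\le\kappa\le\tau^2\le1,\qquad \kappa=T\epsilon^2\,\theta.$$
In this section, $\lesssim$ hides constants depending only on $p$. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**The two models.** Take $a=1$, the polygon profiles, and responses $x_{j,t}\in\{\pm1\}$ with $u_1=u$ and $u_2=\dots=u_p=v$. Give all symptoms the same $R=\lfloor T/L\rfloor$ periods, with lengths in $[L,2L]$. Under $P_0$, all groups are singletons. Under $P_1$, symptoms 1 and 2 form a group and the rest are singletons. Both models lie in $\mathcal M_K$.

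For $K=\infty$, use a polygon with more than $pT$ vertices. By (1), replacing it by the circle changes neither law, so we compute with the circle.

Adding observations can only help an estimator. We may therefore extend every period to length $2L$, so that it contains $N=2pL$ cells. Note that $R\theta\le T\epsilon^2$ and $R\theta^2\le\kappa$. We will show
$$\mathrm{KL}(P_1\|P_0)\lesssim\kappa,\qquad H^2(P_1,P_0)\lesssim J_K.\tag{8}$$

**Expansion within one period.** For $m\in\mathbb R^p$ with $|m_j|\le\sqrt2\epsilon$, let $Q_m$ be the law of independent signs with $Ex_{j,t}=m_j$. Norms are taken under $Q_m$, and $\|\cdot\|$ is the $L^2$ norm. Define
$$\chi_{j,t}=\frac{x_{j,t}}{1+x_{j,t}m_j},\qquad \xi_{j,t}(k)=\chi_{j,t}\{u_j(k)-m_j\}.$$
The $\chi_{j,t}$ are independent and centred under $Q_m$, and $|\xi_{j,t}(k)|\le4\epsilon\le1/2$.

Given $\pi$, the periods are i.i.d. under $P_\iota$, for $\iota\in\{0,1\}$. Each has $Q_m$-density
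$$q_\iota=E_z\prod_{j,t}\{1+\xi_{j,t}(z_j)\}=1+\ell+g_\iota.$$
Here $E_z$ averages over the labels given $\pi$. The linear part $\ell=\sum_{j,t}\chi_{j,t}\{\pi(u_j)-m_j\}$ is common to both models, and $g_\iota$ collects the terms of degree at least two in the $\chi_{j,t}$.

Distinct square-free monomials in the $\chi_{j,t}$ are orthogonal. Hence, uniformly in $\pi$ and $m$, for $1\le d\le4$,
$$\|\text{terms of }q_\iota\text{ of degree}\ge d\|^2\le\sum_{s\ge d}\binom Ns(4\epsilon)^{2s}\lesssim\theta^d.\tag{9}$$
The quadratic terms of the two models differ only in the pairs from symptoms 1 and 2. Thus
$$g_1-g_0=c_\pi S+h,\qquad S=\sum_{t,t'}\chi_{1,t}\chi_{2,t'},\tag{10}$$
where $h$ contains only terms of degree at least three. By (9), $\|c_\pi S\|^2\lesssim\theta^2$ and $\|h\|^2\lesssim\theta^3$.

**Step 1: the divergence bound.** Take $m_j=\pi(u_j)$, so that $\ell=0$. For $|s|\le1/2$ we have $\log(1+s)\ge s-s^2$. Jensen's inequality then gives $q_0\ge e^{-16N\epsilon^2}\gtrsim1$. By convexity and the chi-square bound on KL,
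$$\mathrm{KL}(P_1\|P_0)\le R\,E\int\frac{(q_1-q_0)^2}{q_0}\,dQ_m\lesssim R\theta^2\le\kappa.$$
Since $H^2\le\mathrm{KL}$, this also proves the second part of (8) when $K<\infty$ and $T\epsilon^2\ge1$.

**Step 2: the case $T\epsilon^2\le1$.** Take $m=0$. The density of $P_\iota$ is $f_\iota=E[q_\iota^{\otimes R}]$. Since $w(u_j)=0$, Jensen's inequality over $\pi$ and the labels gives $f_0\ge e^{-16RN\epsilon^2}\gtrsim1$. So $H^2(P_1,P_0)\lesssim\|f_1-f_0\|^2$.

Expand according to whether each period contributes degree zero, degree one, or a higher degree. These contributions are orthogonal, so
$$
\|f_1-f_0\|^2\le\sum_{i\ge0}\sum_{s\ge1}\frac{R^{i+s}}{i!\,s!}\Big\|E\big[\ell^{\otimes i}\otimes(g_1^{\otimes s}-g_0^{\otimes s})\big]\Big\|^2.
$$
By (9), $R\|\ell\|^2\lesssim\tau$ and $R\|g_\iota\|^2\lesssim\kappa$. The terms with $s\ge2$ therefore contribute $\lesssim\kappa^2$. For $s=1$, use (10) and consider three kinds of terms.

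- *Terms containing $c_\pi S$.* The coefficients of $E[c_\pi\ell^{\otimes i}]$ are the $\gamma$'s of total degree $i$. By Theorem 4(c) they vanish for $i<K-2$. The remaining terms contribute $\lesssim\kappa\tau^{K-2}$. For the circle they all vanish.
- *Terms containing $h$, with $i\ge1$.* These contribute $\lesssim R\theta^3\tau\le\kappa\theta\tau=\kappa^2$.
- *The term $R\|Eh\|^2$.* If $K\le3$, it is $\lesssim\kappa\theta\le\kappa\tau^{K-2}$. If $K\ge4$, all moments of $w$ of degree one or three vanish. By (1), the cubic terms of $Eq_0$ and $Eq_1$ then vanish. So $R\|Eh\|^2\lesssim R\theta^4\le\kappa^2$.

This proves (8) in the present case.

**Step 3: the case $K=\infty$ and $T\epsilon^2\ge1$.** Condition on $m=(\pi(u_j))_j$. The conditional law of the data under $P_\iota$ has $Q_m$-density
$$f_\iota=E[(1+g_\iota)^{\otimes R}\mid m].$$
By convexity of $H^2$, it suffices to bound $H^2(f_1,f_0)$ uniformly for almost every $m$.

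Theorem 4(c) and (10) give $E[g_1-g_0\mid m]=E[h\mid m]$. Expanding as in Step 2, now with $\ell=0$, we obtain
$$\|f_1-f_0\|^2\lesssim R\theta^3+\kappa^2\lesssim\kappa^2,\tag{11}$$
because $\theta\le\kappa$ in this case.

To pass from (11) to $H^2$, we bound the probability that $f_0$ is small. If $E[Z'\mid Z]=0$, expanding the fourth power and applying Hölder's inequality gives
$$\|Z+Z'\|_4^2\le\|Z\|_4^2+4\|Z'\|_4^2.$$
Let $\eta_1,\dots,\eta_r$ be independent and centred, with $\|\eta_i\|_4\le b$. Put $\beta=4rb^2$ and $Z_i=\prod_{s\le i}(1+\eta_s)$. Iterating the inequality gives $\|Z_i\|_4^2\le e^\beta$. Applying it to the martingale sums $\sum_i\eta_iZ_{i-1}$ and then $\sum_i\eta_i(Z_{i-1}-1)$ gives
$$\|Z_r-1\|_4^2\le\beta e^\beta,\qquad\Big\|Z_r-1-\sum_i\eta_i\Big\|_4^2\le\beta^2e^\beta.$$

Apply the second bound to the $\xi_{j,t}(z_j)$ and average over the labels. This gives $\|g_0\|_4^2\lesssim\theta^2$. Apply the first bound to the $R$ copies of $g_0$ and average over $\pi$ given $m$. This gives $\|f_0-1\|_4^2\lesssim\kappa$. By Markov's inequality, $Q_m(f_0<1/2)\lesssim\kappa^2$.

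Now $(\sqrt{f_1}-\sqrt{f_0})^2$ is at most $2(f_1-f_0)^2$ where $f_0\ge1/2$, and at most $|f_1-f_0|$ everywhere. Hence
$$H^2(f_1,f_0)\le2\|f_1-f_0\|^2+\|f_1-f_0\|\,Q_m(f_0<1/2)^{1/2}\lesssim\kappa^2.$$
This completes the proof of (8).

**Step 4: testing.** Let $\mathcal A=1-H^2(P_1,P_0)/2$ be the Hellinger affinity. By Jensen's inequality and (8), $\mathcal A\ge e^{-\mathrm{KL}/2}\gtrsim1$. Thus
$$-\log\mathcal A\le(1-\mathcal A)/\mathcal A\lesssim J_K.$$
By Le Cam's inequality (Tsybakov, 2009, Section 2.4), the two error probabilities of any test based on $n$ subjects sum to at least $\mathcal A^{2n}/2$. If both are at most $\delta$, then $nJ_K\gtrsim\log(1/(4\delta))\ge\frac13\log(1/\delta)$. ∎

### S.6 Proof of the Upper Bound in Theorem 3

Constants now depend only on $A$ and $K$. We estimate expectations by the median of means. For variance at most $s^2$, it has error at most $\eta$ with probability at least $1-\delta'$ from $O\{(1+s^2/\eta^2)\log(1/\delta')\}$ observations, and it does not require $s$ to be known (Lugosi and Mendelson, 2019).

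**Step 1: standardization.** Let $\mu_j=w(u_j)$. Let $U$ and $U'$ be the averages of $x_{j,t}$ over the first and the last $\lfloor T/2\rfloor$ visits. Given the labels, they are independent, and their second moments about $\mu_j$ are at most
$$A^2\sigma_j^2+3/T\le C\sigma_j^2/\tau.$$
By (4), $\mathrm{Cov}(U,U')\in[\sigma_j^2/(A+1),\sigma_j^2]$. For two subjects, $(U_1-U_2)(U_1'-U_2')/2$ is unbiased for this covariance and has second moment at most $C\sigma_j^4/\tau^2$.

We have $\tau^2\ge\kappa\ge J_K/2$. So $C\log(p/\delta)/J_K$ subjects yield estimates that satisfy, with probability at least $1-\delta/2$,
$$|\hat\mu_j-\mu_j|\le\sigma_j,\qquad \frac{\sigma_j^2}{2(A+1)}\le\hat\sigma_j^2\le2\sigma_j^2\qquad\text{for all }j.$$
Condition on such estimates, and use the scores $(x_{j,t}-\hat\mu_j)/\hat\sigma_j$ for fresh subjects. The new profile means are bounded by a constant $B$ and have variance at least $1/2$. Given the labels, an average of the new scores over $s$ visits has second moment at most
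$$C\{1+1/(s\epsilon^2)\}.\tag{12}$$

It suffices to decide for each pair of symptoms, with error probability at most $\delta/p^2$, whether they share a group. Let $\nu$ be the law of their standardized profile means $(u,v)$ under $w$. Then $(a,\nu)$ lies in the set $\mathcal K$ where $a\in[1/A,A]$ and $\nu$ is a law on $[-B,B]^2$ with at most $K$ support points and both variances at least $1/2$. For $K=\infty$ the support is unrestricted. The set $\mathcal K$ is compact under weak convergence, and the moments in (1) are continuous on it.

Let $C_0$ be a constant large enough for Step 3.

**Step 2: the case $T\le C_0L$.** Here $J_K\le C\theta^{K_*}$.

Suppose $L\ge2$. Take two disjoint windows of $\lfloor L/2\rfloor$ visits among the first $L$ visits, and a third window consisting of the last $L$ visits. Whatever the cut-points, these windows have pattern I. Products of distinct window averages have the same expectations as the corresponding products in Lemma 1.

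Consider the vector of these expectations for products of at most $K_*$ averages. As $(a,\nu)$ ranges over $\mathcal K$, the shared and separate models give two compact sets of vectors. By Lemma 1 the sets are disjoint, so they are a positive constant distance apart. By (12), each product has second moment at most $C\theta^{-K_*}$. Estimating the vector and choosing the nearer set therefore requires at most $C\theta^{-K_*}\log(p/\delta)$ subjects.

If $L=1$, then $T\le C_0$, and there are boundedly many choices of $T$ and of the cut-points. Use all products of at most $K_*$ distinct scores of the pair. The argument in S.1 uses only their expectations, so the two compact sets are again disjoint. The same bound follows.

**Step 3: the case $T>C_0L$.** Choose windows of $L$ consecutive visits, separated by gaps of $\lceil A\rceil L$ visits. No period meets two windows, so the windows are independent given $\pi$. Each window meets at most two periods of any group.

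Let $\iota=1$ if the symptoms share a group and $\iota=0$ otherwise. Given $\pi$, the window averages $X_W,Y_W$ have means $\pi(u),\pi(v)$ and covariance $\iota\,\omega_Wc_\pi$. Here $\omega_W\in[1/2,1]$ is the fraction of ordered pairs of visits in $W$ that share a period.

For large $C_0$, we can form $K$ disjoint batches of $2b$ windows each, with $b\ge T/(CL)$. If $K=\infty$, we form two such batches. In each batch, let $\bar X,\bar Y$ be the overall averages. Pair up its windows, and let $D$ be the average over the $b$ pairs of $(X_W-X_{W'})(Y_W-Y_{W'})/2$. Then $E[D\mid\pi]=\iota\,\omega c_\pi$ for a nonrandom $\omega\in[1/2,1]$. By (12) and conditional independence,
$$
E[D^2\mid\pi]\le C\Big(1+\frac1{b\theta^2}\Big)\le\frac C\kappa,\qquad 
E[\bar X^2+\bar Y^2\mid\pi]\le C\Big(1+\frac1{b\theta}\Big)\le\frac C\tau.
$$

The first test uses the product of the statistics $D$ from two batches. Its mean is zero if $\iota=0$. If $\iota=1$, its mean is at least $Ec_\pi^2/4$, which is bounded below by Theorem 4(a). Its second moment is at most $C/\kappa^2$. So $C\kappa^{-2}\log(p/\delta)$ subjects suffice.

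The second test applies when $K<\infty$. For each $i+j\le K-2$, multiply one statistic $D$, $i$ averages $\bar X$ and $j$ averages $\bar Y$, all from different batches. The product has mean $\iota\,\omega\gamma_{i,j}$ and second moment at most $C/(\kappa\tau^{K-2})$. By Theorem 4(b), the continuous function $\max_{i+j\le K-2}|\gamma_{i,j}|$ is positive on $\mathcal K$, and hence bounded below. So $C(\kappa\tau^{K-2})^{-1}\log(p/\delta)$ subjects suffice.

The cheaper of the available tests needs at most $C\log(p/\delta)/J_K$ subjects. A union bound over the pairs completes the proof. ∎

## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132.

Anandkumar, A., Ge, R., Hsu, D., Kakade, S. M., and Telgarsky, M. (2014). Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research*, 15:2773–2832.

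Balanov, A., Bendory, T., and Edidin, D. (2026). Sample complexity of weak-signal latent-variable models. arXiv:2610.24770.

Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Annals of Statistics*, 1:353–355.

Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Annals of Statistics*, 18:429–442.

Do, D., Chakraborty, S., Terhorst, J., and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.

Gu, Y., Erosheva, E. A., Xu, G., and Dunson, D. B. (2023). Dimension-grouped mixed membership models for multivariate categorical data. *Journal of Machine Learning Research*, 24. arXiv:2109.11705.

Kang, K. and Gu, Y. (2024). A blockwise mixed membership model for multivariate longitudinal data: Discovering clinical heterogeneity and identifying Parkinson's disease subtypes. arXiv:2410.01235.

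Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18:95–138.

Letac, G. and Piccioni, M. (2014). The Dirichlet curve of a probability in $\mathbb R^d$. arXiv:1405.4744.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics*, 19:1145–1190.

Nguyen, V. and Ho, N. (2026). The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
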